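# An Equivalence Theorem for Mixed Markov Fields Without the Nil Address

Claude

*Autonomous unpublished manuscript*

## Abstract

Fridman's equivalence theorem for Mixed Markov Fields assumes that any template may be absent from the image, and it tests the Markov property by deleting templates. We allow the templates to be always present, and we test the Markov property along an arbitrary graph of moves. For positive densities, we determine exactly which finite image graphs, move graphs and numbers of templates make the Markov and Gibbs characterizations equivalent. The answer is the same for all numbers of templates from three on, but can differ between two and three. When all jumps are allowed, it is enough that no three pixel neighborhoods cover the image. We also treat templates joined by springs and, on images at least eight times as large as any neighborhood, templates that may not share a pixel.

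## 1 Introduction

A Mixed Markov Field describes an image by pixel intensities together with address variables, which record where certain templates are. Such models were proposed by MUMFORD (1996). FRIDMAN (1999) proved that a positive density is a Mixed Markov Field if and only if changing an intensity, or deleting a template, multiplies it by a locally determined factor.

That theorem depends on the address nil, which marks an absent template. The Markov property compares each address with nil, and the potentials are obtained by expanding around the configuration in which all addresses are nil. Many models have no such configuration. A face has all its parts, and a point process conditioned on its size has all its points; these are the two examples in Fridman's paper. In such a model one can only displace a template, and a sampling algorithm often displaces it by just one pixel.

We ask whether locality of these displacements still forces a product over cliques. It need not: on a line, the left-to-right order of two distant templates cannot be detected by short steps. Section 3 gives the exact criterion for positive densities on a finite graph, with Fridman's theorem as a special case. The main step of the proof constructs the missing nil address, one template at a time. Section 4 treats rectangular images, exclusion and springs.

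## 2 The Definition of the Markov Property

The model has the following components:

- a finite graph $G=(I,E)$ of pixels, with set of cliques $\mathfrak C$. The neighbors of $j$ form $N(j)$, and we put $\overline N(j)=N(j)\cup\{j\}$ and $\overline N(\mathrm{nil})=\emptyset$;
- intensities $x_j$, $j\in I$, with values in $\mathbf R$ or in a finite set with at least two elements;
- a set $A$ of $n\ge1$ templates, with addresses $i_a\in S$, where either $S=I$ or $S=I\cup\{\mathrm{nil}\}$;
- a graph $M$ on $S$, whose edges are called *moves*.

For $U\subset I$, the subvector $i_{\uparrow U}$ lists the templates with addresses in $U$, together with these addresses. A density $P>0$ is a *Mixed Markov Field* if

$$P(x_I;i_A)=\frac1Z\prod_{C\in\mathfrak C}V_C(x_C;i_{\uparrow C})\tag{1}$$

with positive potentials $V_C$. We call $P$ *$M$-Markov* if the following hold.

**(M1)** For each $j\in I$, the ratio $\dfrac{P(x_j,x_{I-j};i_A)}{P(x'_j,x_{I-j};i_A)}$ is determined by $x_j$, $x'_j$, $x_{N(j)}$ and $i_{\uparrow\overline N(j)}$.

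**(M2)** For each $a\in A$ and each move $uv$, the ratio $\dfrac{P(x_I;u_a,i_{A-a})}{P(x_I;v_a,i_{A-a})}$ is determined by $x_U$ and the subvector $i_{\uparrow U}$ of $i_{A-a}$, where $U=\overline N(u)\cup\overline N(v)$.

Here $u_a$ means that template $a$ has address $u$. We say that *the equivalence holds* if the positive $M$-Markov densities are exactly the Mixed Markov Fields.

Addresses $u,v$ are *apart*, written $u\perp v$, if $v\notin\overline N(u)$. In particular, nil is apart from every address, itself included. Put

$$F(u)=\{v\in S: v\perp u\}.$$

A *scattered triple* consists of three pairwise apart addresses. An *$M$-square* is a set $\{u,u'\}\times\{w,w'\}$ of apart pairs in which $uu'$ or $ww'$ is a move. A function $g(u,w)$ is *additive* on a set of pairs if it has the form $\alpha(u)+\beta(w)$ there.

## 3 An Equivalence Theorem

The criterion consists of four conditions.

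**(a)** $F(j)\cap F(j')\neq\emptyset$ whenever $j$ and $j'$ are neighbors.

**(b)** If a real function $g$ on the ordered apart pairs satisfies
$$g(u,w)-g(u',w)-g(u,w')+g(u',w')=0$$
on every $M$-square, then $g$ is additive.

**(c)** Every address belongs to a scattered triple.

**(d)** The scattered triples connect $S$: a function on $S$ that is constant on each of them is constant.

Condition (b) says that the bipartite graph of apart pairs, with its $M$-squares filled in, has first Betti number zero. It is a rank computation, so all four conditions can be checked in time polynomial in $|I|$.

Several related results are known. Without templates, the equivalence is the Hammersley–Clifford theorem (see GRIMMETT 1973). The point process theorems of RIPLEY and KELLY (1977) and BADDELEY and MØLLER (1989) permit zeros, but require that points can be deleted. FRIDMAN (2003) develops the positive theory of mixed models further. CHANDGOTIA (2017) and KAHLE and SULLIVANT (2024) weaken positivity for ordinary Markov fields, whose neighborhoods do not depend on the configuration.

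Fixed particle numbers are the setting of canonical Gibbs measures (GEORGII 1979). The closest result we know in that setting is due to BANNAI, KAMETANI and SASADA (2020). On suitable infinite graphs, they show that consistent local energy differences for conservative moves come from an energy of bounded range, and the one-dimensional lattice is exceptional for them too. Here the graph is finite, the potentials must live on its cliques, and the conditions are necessary as well as sufficient.

Call the model *degenerate* if $S=I$ and either some pixel is adjacent to all others, or $G$ is a disjoint union of two cliques.

**Theorem 3.1** *Suppose the model is not degenerate. The equivalence holds*

- *for $n=1$ if and only if* (a) *holds;*
- *for $n=2$ if and only if* (a), (b), (c) *hold;*
- *for any given $n\ge3$ if and only if* (a), (b), (c), (d) *hold.*

The degenerate models are settled as follows. Pixels adjacent to all others can be deleted from $G$ and $M$ without changing the answer, and if no pixel remains, the equivalence holds. For two disjoint cliques, the theorem is true with (c) and (d) omitted.

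If $\mathrm{nil}\in S$, then (a), (c) and (d) are automatic, since $(u,\mathrm{nil},\mathrm{nil})$ is scattered. If moreover $M$ joins nil to every pixel, the squares $\{u,\mathrm{nil}\}\times\{w,\mathrm{nil}\}$ give (b). This recovers Theorem 3.1 of FRIDMAN (1999). Without nil we obtain the following.

**Corollary 3.2** *Let $S=I$ and let $M$ be complete. If no three sets $\overline N(j)$ cover $I$, the equivalence holds for every $n$. Three cannot be replaced by two.*

The third template in Theorem 3.1 is needed. If $G$ is the graph of the three-dimensional cube, $S=I$ and $M$ is complete, the equivalence holds for two templates and fails for three.

The proofs are in the Appendix.

## 4 Examples of Mixed Markov Fields Without Nil

### 4.1 Rectangular Images

Let $S=I$ be a box in $\mathbf Z^D$. Two distinct pixels are neighbors if they differ by at most $r$ in every coordinate, where $r\ge1$. Let the moves be the unit steps along the axes.

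**Corollary 4.1** *Suppose $n\ge2$ and every side of the box has at least $2r+3$ points. The equivalence holds if and only if $D\ge2$.*

Thus on an image of at least $5\times5$ pixels with the usual eight neighbors, (M2) need only be checked for one-pixel shifts, however many templates there are.

### 4.2 Templates That Exclude One Another

In a simple point pattern, or in a matching of features to sites, two templates may not share a pixel. The density then vanishes unless $i_A:A\to I$ is injective. The natural move is the transposition $(uv)$, which exchanges the contents of two pixels, either of which may be vacant.

**Theorem 4.2** *Let $d=\max_j|\overline N(j)|$, and suppose $|I|\ge8d$ and $n\le|I|$. Let $P$ be a positive density on the configurations with $i_A:A\to I$ injective. Then $P$ has the form (1) on these configurations if and only if*

- *$P$ satisfies* (M1)*, and*
- *for all pixels $u\ne v$, the ratio $P(x_I;(uv)\circ i_A)/P(x_I;i_A)$ is determined by $x_U$ and $i_{\uparrow U}$, where $U=\overline N(u)\cup\overline N(v)$.*

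No vacant pixel is required, so the theorem covers random permutations. (Log-linear models for permutations arising from conditional independence are studied by CSISZÁR 2007.) We do not claim that the constant 8 is best possible.

### 4.3 Templates Joined by Springs

We again allow templates to share pixels. In the face model of FISCHLER and ELSCHLAGER (1973), some pairs of templates are joined by springs and interact at any distance. We therefore let the ratio in (M2) depend also on the addresses of the templates joined to $a$.

Theorem 4.1 of FRIDMAN (1999), stated without proof, asserts that with nil this property is equivalent to (1) with extra factors $G_D(i_D)$, one for each clique $D$ of springs. That assertion needs a correction. Let $G$ be the path $u,v,w$, join $a$ and $b$ by a spring, and let $\chi$ be bounded and nonconstant. Up to single-pixel terms, put

$$\log P=\chi(x_v)\,\mathbf 1[i_a=u]\,\mathbf 1[i_b=w].$$

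Both Markov conditions hold. The third-order difference of $\log P$ in $x_v$, $i_a\in\{u,\mathrm{nil}\}$ and $i_b\in\{w,\mathrm{nil}\}$ is not identically zero. It vanishes for each $\log G_D$, which does not involve $x_v$, and for each $\log V_C$, since no clique contains both $u$ and $w$.

The remedy is to let springs and proximity act within one clique. The *location* of a pixel is the pixel itself, and that of a template is its address. In a given configuration, $B\subset I\cup A$ is a *mixed clique* if any two distinct members are joined by a spring or have locations that are not apart. Consider

$$P(x_I;i_A)=\frac1Z\prod_{B\text{ a mixed clique}}W_B(x_{B\cap I};i_{B\cap A}).\tag{2}$$

**Theorem 4.3** *For a nondegenerate model, the following are equivalent:*

- *for every finite $A$ and every set of springs, the positive $M$-Markov densities are exactly the positive densities of the form (2);*
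- *condition* (b) *holds, and $F(u)\cap F(v)\neq\emptyset$ for all $u,v\in S$.*

The second statement holds under the hypothesis of Corollary 3.2, and under that of Corollary 4.1 when $D\ge2$.

## 5 Conclusion

For positive densities on a finite image, the nil address can be dispensed with exactly when the image and the moves meet the conditions of Section 3. Any failure of the equivalence already appears with at most three templates. Rectangular images of dimension at least two, with sides of at least $2r+3$ pixels, meet the conditions even with one-pixel moves and springs.

## Appendix

We work with $f=\log P$ and call pixels and templates *variables*. Variable $t$ has value set $Y_t$. Springs are allowed, and in Lemmas 1 and 4 each template may have its own value set, $I$ or $I\cup\{\mathrm{nil}\}$. Values of two distinct variables are *apart* if their locations are apart and the variables are not joined by a spring.

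Write $\Delta_t^{y,y'}f=f|_{t=y}-f|_{t=y'}$. We call $f$

- *local* if $\Delta_s^{y,y'}\Delta_t^{w,w'}f=0$ whenever each of $y,y'$ is apart from each of $w,w'$;
- *Gibbs* if $f=\sum_{B\subset I\cup A}\varphi_B(y_B)$, where $\varphi_B(y_B)=0$ whenever two of the values in $y_B$ are apart.

Being Gibbs is the logarithmic form of (2). All potentials below can be taken to be fixed finite linear combinations of values of $f$, so they are measurable when $f$ is.

**Lemma 1.**

1. *Without springs, $f$ is Gibbs if and only if $e^f$ has the form (1).*
2. *Choose two values for each variable in a set $B$, and suppose that each of the $2^{|B|}$ combinations contains two apart values. Then the corresponding mixed difference of any Gibbs function vanishes. In particular, Gibbs functions are local.*
3. *If every template admits nil, then local functions are Gibbs.*

*Proof.* 1. Let $f$ be Gibbs. By adjusting the constant term, we may assume $\varphi_{\{a\}}(\mathrm{nil})=0$. The locations in any nonzero term then form a clique. The sum of the terms whose set of locations is exactly $C$ is a function of $x_C$ and $i_{\uparrow C}$, which gives (1). Conversely, multiply out the last product in

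$$\log V_C(x_C;i_{\uparrow C})=\sum_{D\subset A}\log V_C(x_C;i_D)\prod_{a\in D}\mathbf 1[i_a\in C]\prod_{a\notin D}\bigl(1-\mathbf 1[i_a\in C]\bigr),$$

taking $V_C=1$ at arguments that never occur. Each resulting term vanishes unless all its variables are located in $C$.

2. The difference annihilates $\varphi_{B'}$ unless $B'\supset B$. In that case $\varphi_{B'}$ vanishes at every combination.

3. This is the usual Möbius argument (GRIMMETT 1973, FRIDMAN 1999). Let $o_t$ be nil for a template and a fixed intensity for a pixel. Define $\varphi_B(y_B)$ as $\bigl(\prod_{t\in B}\Delta_t^{y_t,o_t}\bigr)f$, with the other variables set to $o$. Then $f=\sum_B\varphi_B$. If $y_s$ and $y_t$ are apart, each of $y_s,o_s$ is apart from each of $y_t,o_t$, so $\varphi_B(y_B)=0$. ∎

**Lemma 2.** *If $f$ is local, then $P$ is $M$-Markov. The converse holds if $n=1$ or if* (b) *holds.*

*Proof.* A function is determined by $x_U$ and $i_{\uparrow U}$ exactly when it is unaffected by changing one intensity outside $U$, and by moving one template between two addresses outside $U$. Hence (M1) is the set of locality equations for pairs of variables that include a pixel. Given (M1), condition (M2) is the set of locality equations on $M$-squares, for pairs of templates not joined by a spring. Fix such a pair and all other variables. By (b), $f$ is additive on the apart pairs, which gives the remaining equations. ∎

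In the next two lemmas, $F$ and conditions (a)–(d) refer to $S=I$, and every $F(j)$ is assumed nonempty. Pixels $w,v$ are *linked* if $F(w)\cap F(v)\ne\emptyset$. Any two members of a scattered triple are linked. If all pairs of pixels are linked, then every apart pair extends to a scattered triple, and (a), (c), (d) follow.

Lemma 3 is a linear form of the known relation between four-cycles and the neighborhood complex of LOVÁSZ (1978), here for the complement of $G$; see MATSUSHITA (2012).

**Lemma 3.** *Assume* (b)*. If $k:I\times I\to\mathbf R$ is additive on $F(z)\times F(z)$ for every $z$, then $k$ is additive on the set of linked pairs.*

*Proof.* Choose $z^*\in F(z)$ for each $z$, and put $g(z,w)=k(z^*,w)$ for $z\perp w$. For $w,v\in F(z)$,

$$g(z,v)-g(z,w)=k(w,v)-k(w,w).$$

The right side does not involve $z$, so (b) applies and gives $g(z,w)=\alpha(z)+\beta(w)$. Thus $k(w,v)=k(w,w)-\beta(w)+\beta(v)$ for linked $w,v$. ∎

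**Lemma 4.** *Assume one of the following:*

- *there are no springs, and the conditions listed in Theorem 3.1 for the given $n$ hold;*
- *condition* (b) *holds, and all pairs of pixels are linked.*

*Then a local function $f$ with $Y_a=I$ extends to a local function with $Y_a=I\cup\{\mathrm{nil}\}$.*

*Proof.* Write $f_z=f|_{a=z}$. Let $T$ be the set of variables other than $a$ that are not joined to $a$ by a spring. For $t\in T$, let $Y_t(z)$ be the set of values of $t$ located apart from $z$. The value of the extension at nil must be a function $h$ of the variables other than $a$ such that, for every $t\in T$,

$$\Delta_t^{y,y'}h=\Delta_t^{y,y'}f_z\qquad\text{for all }z\in I\text{ and }y,y'\in Y_t(z).\tag{3}$$

*Step 1: for each single $t\in T$, equation (3) has a solution $h_t$.*

If $t$ is a pixel, take $h_t=f_z$ for one $z\in F(t)$. Locality gives (3) for the other $z$.

If $t$ is a template admitting nil, put $h_t|_{t=y}=\Delta_t^{y,\mathrm{nil}}f_z$ for any pixel $z\perp y$. By locality the choice of $z$ does not matter, and (3) follows.

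If $t$ is a template with $Y_t=I$, then $n\ge2$ and (b) holds. With the other variables fixed, locality and (b) give $f_z|_{t=y}=\alpha(z)+\beta(y)$ for $z\perp y$. Put $h_t|_{t=y}=\beta(y)$.

These solutions have a further property. For $s\in T$ and any variable $t\neq a,s$,

$$\Delta_s^{y,y'}\Delta_t^{w,w'}h_s=0\qquad\text{if }y,y'\text{ are apart from }w,w'.\tag{4}$$

Indeed, we may assume $w\ne w'$, so one of them is located at a pixel $z$. Then $y,y'\in Y_s(z)$, and (3) lets us replace $h_s$ by $f_z$, which is local.

*Step 2: for distinct $s,t\in T$, with the other variables fixed, $k=h_s-h_t$ is additive on $Y_s\times Y_t$.*

By (3), $k$ is additive on each $Y_s(z)\times Y_t(z)$. By (4), its mixed difference vanishes on every rectangle of apart values. There are three cases.

*Two pixels.* If they are apart, (4) suffices. If they are neighbors, (a) gives a pixel $z$ apart from both, and then $Y_s(z)\times Y_t(z)=Y_s\times Y_t$.

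*A pixel $s=j$ and a template $t$.* Now $n\ge2$, so (c) holds. Fix two intensities $y,y'$ and put $\kappa(w)=k(y,w)-k(y',w)$. We must show that $\kappa$ is constant.

For each $z\in F(j)$, it is constant on $Y_t(z)$, which contains $j$. By (a), these sets cover $\overline N(j)$, so $\kappa=\kappa(j)$ on $\overline N(j)$. By (4), $\kappa$ is also constant on the complement $Y_t(j)$. By (c) there is a scattered triple $(j,z,w)$. Since $w\in Y_t(j)\cap Y_t(z)$, the two constants agree.

*Two templates.* Now $n\ge3$, so (a)–(d) all hold. By Lemma 3, after subtracting an additive function we may assume that $k=0$ on linked pairs of pixels.

Suppose some pairs of pixels are not linked. Then there are no springs, and by (a) these pairs are apart. By (4) and (b), $k(w,v)=\alpha(w)+\beta(v)$ on all apart pairs of pixels. Distinct members of a scattered triple $(w_1,w_2,w_3)$ are both apart and linked, so $\alpha(w_l)+\beta(w_m)=0$ for $l\neq m$. Hence $\alpha$ is constant on the triple, and $\beta=-\alpha$ there. By (c) and (d), the same is true on all of $I$. So in every case $k=0$ on $I\times I$.

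Suppose $\mathrm{nil}\in Y_s$. For linked $w,v$, the rectangle $\{\mathrm{nil},w\}\times\{w,v\}$ lies in some $Y_s(z)\times Y_t(z)$, so $k(\mathrm{nil},w)=k(\mathrm{nil},v)$. By (d), $k(\mathrm{nil},\cdot)$ is constant on $I$, and subtracting a function of the first argument makes it zero. If $\mathrm{nil}\in Y_t$, treat $k(\cdot,\mathrm{nil})$ likewise. If both templates admit nil, a rectangle $\{\mathrm{nil},w\}^2$ then gives $k(\mathrm{nil},\mathrm{nil})=0$.

*Step 3: a common solution.*

Number $T$ as $1,\dots,m$, and let $R_t$ be the operator that resets variable $t$ to a fixed value. These operators are commuting idempotents. Put

$$h=\sum_{t=1}^mR_{t+1}\cdots R_m(1-R_t)h_t.$$

Apply $1-R_s$. The terms with $t<s$ vanish, and by Step 2 we may replace $h_t$ by $h_s$ in the others. The sum then telescopes:

$$(1-R_s)h=(1-R_s)(1-R_s\cdots R_m)h_s=(1-R_s)h_s.$$

Thus $h$ satisfies (3) for every $t\in T$, and (4) for every $s\in T$. Also $R_1\cdots R_mh=0$.

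*Step 4: the extension $f_{\mathrm{nil}}=h$ is local.*

The new locality equations that involve a difference in $a$ are (3). Those with $a$ held at nil and a difference in some $s\in T$ are (4).

It remains to consider $h'=\Delta_s^{y,y'}\Delta_t^{w,w'}h$, where $s,t$ are both joined to $a$ by springs and $y,y'$ are apart from $w,w'$. Since there are springs, all pixels are linked. So any two values of a variable $t'\in T$ lie in a common $Y_{t'}(z)$. By (3) and the locality of $f_z$, the function $h'$ does not depend on $t'$. Hence $h'=R_1\cdots R_mh'=0$. ∎

**Proof of Theorem 3.1:** A Mixed Markov Field is $M$-Markov by Lemmas 1 and 2. Suppose the listed conditions hold and $P$ is $M$-Markov. Then $f$ is local by Lemma 2. If $S=I$, apply Lemma 4 to each template in turn. By Lemma 1 the resulting function is Gibbs. So is its restriction $f$, and (1) follows.

For necessity we construct bounded functions $f$ that satisfy the Markov conditions and are not Gibbs. Multiplying $e^f$ by a positive product density in $x_I$ and normalizing changes neither property. Below, $\chi$ is a bounded nonconstant function of an intensity, and differences in intensities are taken between values where $\chi$ differs.

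*Suppose (a) fails* for the neighbors $j,j'$. Put

$$f=\chi(x_j)\chi(x_{j'})\,\mathbf 1[i_a\in F(j)].$$

This is local, because the indicator is constant on $F(j)$ and on $F(j')$. Take $u\in F(j)$ and $u'\in F(j')$. The mixed difference in $x_j$, $x_{j'}$ and $i_a\in\{u,u'\}$ is nonzero, so $f$ is not Gibbs by Lemma 1(2).

*Suppose $n\ge2$ and (b) fails* for $g$. Extend $g$ by zero and put $f=g(i_a,i_b)$. This is $M$-Markov by the proof of Lemma 2. In a Gibbs function, the terms containing both $a$ and $b$ vanish when $i_a\perp i_b$. Fixing the other variables would therefore make $g$ additive on apart pairs, a contradiction.

*Suppose $n\ge2$, (a) holds and (c) fails.* Then $S=I$ and some $F(j)$ is a clique. If $\overline N(j)$ were also a clique, (a) would forbid edges between the two, and the model would be degenerate. So $\overline N(j)$ contains pixels $u\perp w$. Put

$$f=\chi(x_j)\,\mathbf 1[i_a\in F(j)]\,\mathbf 1[i_b\in F(j)].$$

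This is local, since the indicators are constant on $F(j)$ and $f=0$ when $i_a\perp i_b$. For $z\in F(j)$, the mixed difference in $x_j$, $i_a\in\{u,z\}$ and $i_b\in\{w,z\}$ is nonzero. By Lemma 1(2), $f$ is not Gibbs.

*Suppose $n\ge3$, (a) and (c) hold and (d) fails.* Then $S=I$. Let $p$ be nonconstant, but constant on every scattered triple. Put $k(w,v)=p(w)-p(v)$ if $w\perp v$, and $k(w,v)=0$ otherwise. Then $k$ vanishes on linked pairs. For three templates with addresses $u,w,v$, define

$$f(u,w,v)=\begin{cases}0&\text{if }u\perp w,\\ k(w,v)+p(u)-p(w)-k(u,w)&\text{if }u\perp v,\\ k(u,v)&\text{if }w\perp v,\\ 0&\text{if no two are apart.}\end{cases}$$

The lines agree where they overlap:

- If the first and second apply, $w$ and $v$ are linked, and both lines give $0$.
- If the first and third apply, $u$ and $v$ are linked, and both give $0$.
- If the second and third apply, both give $p(u)-p(v)$.

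Each of the first three lines is additive in the pair of addresses named in its condition, so $f$ is local.

By (a), any two pixels are apart or linked, so there are $w_0\perp v_0$ with $p(w_0)\neq p(v_0)$. By (c), there is a scattered triple $(v_0,z,z')$. Consider

$$u\in\{v_0,z'\},\qquad w\in\{w_0,z\},\qquad v\in\{v_0,z\}.$$

The first line applies when $u=v_0$, and the second when $u=z'$. In particular, the hypothesis of Lemma 1(2) is met. Up to sign, the mixed difference is

$$k(w_0,v_0)-k(z,v_0)-k(w_0,z)+k(z,z)=p(w_0)-p(v_0)\neq0,$$

because the last three pairs are linked. So $f$ is not Gibbs. Q.E.D.

**The degenerate models:** Let $I_0$ be the set of pixels adjacent to all others. No difference equation in the proof of Lemma 2 changes an intensity in $I_0$ or moves a template to or from $I_0$. So $f$ is $M$-Markov exactly when, for each fixed $(x_{I_0};i_{\uparrow I_0})$, it is Markov in the remaining variables on $G-I_0$. The same reduction holds for the form (1), because $C\cup I_0$ is a clique whenever $C$ is. A counterexample extends to more templates by ignoring them, and from $G-I_0$ to $G$ by setting $f=0$ when a template lies in $I_0$. Hence deleting $I_0$ does not change the answer.

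Now let $G$ consist of two disjoint cliques. Condition (a) holds, and (b) is necessary for $n\ge2$ as above. If $n=1$ or (b) holds, an $M$-Markov $f$ is local. Fix which templates lie in which clique. Locality makes $f$ a sum of two functions, one of the variables located in each clique. The assignment of templates can be read from $i_{\uparrow C}$ for either clique $C$, so (1) holds. Q.E.D.

**Proof of Corollaries 3.2 and 4.1:** We first show that (b) holds under two assumptions:

- each $F(w)$ induces a connected subgraph of $M$;
- the real cycle space of $M$ is spanned by cycles that each lie in some $F(w)$.

Let $g$ be as in (b). For a move $uu'$ inside some $F(w)$, put $\theta(u,u')=g(u',w)-g(u,w)$, which does not depend on $w$. Put $\theta=0$ on the other moves. Then $\theta$ sums to zero around the spanning cycles, so $\theta(u,u')=\alpha(u')-\alpha(u)$ for some $\alpha$. By connectedness, $g(u,w)-\alpha(u)$ is constant for $u\in F(w)$. This proves (b).

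In Corollary 3.2, the triangles span the cycle space of $M$, and each lies in some $F(w)$. All pairs of pixels are linked, so the model is nondegenerate and (a)–(d) hold. For sharpness, take three isolated pixels. There are six ordered apart pairs, and no square has four distinct corners. The additive functions form a space of dimension five, so (b) fails.

In Corollary 4.1, let $D\ge2$. A set $\overline N(j)$ contains at most one corner of the box, so all pairs of pixels are linked. The set $F(w)$ is the union of the slabs $\{u_l<w_l-r\}$ and $\{u_l>w_l+r\}$. In each direction $l$ at least one slab is nonempty, and nonempty slabs in different directions meet, so $F(w)$ is connected. The unit squares span the cycle space. Since the sides have at least $2r+3$ points, each unit square is apart from a pixel with extreme first coordinate. Thus (a)–(d) hold.

For $D=1$, the function $g(u,w)=\mathbf 1[u<w]$ satisfies the hypothesis of (b). For a scattered triple $u<v<w$, additivity would give

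$$g(u,v)+g(v,w)+g(w,u)=g(v,u)+g(w,v)+g(u,w),$$

that is, $2=1$. So (b) fails. Q.E.D.

**The cube:** Let $e_1,\dots,e_4$ be the even vertices, and $\bar e_l$ the antipode of $e_l$. Distinct pixels are apart exactly when they have the same parity or are antipodal. The neighbors $e_l,\bar e_m$ are both apart from $e_m$, so (a) holds. The scattered triples are the triples within one parity class, so (c) holds and (d) fails.

Let $g$ be as in (b). By the preceding proof, (b) holds for four isolated pixels, so we may assume $g=0$ on pairs of equal parity. The square $\{e_l,\bar e_m\}\times\{e_m,\bar e_l\}$ gives $g(e_l,\bar e_l)=-g(\bar e_m,e_m)$ for all $l\neq m$. Hence $g(u,w)=p(u)-p(w)$ for a function $p$ of the parity, and (b) holds. Q.E.D.

**Proof of Theorem 4.2:** The form (1) implies both conditions, since a clique containing $j$ lies in $\overline N(j)$.

For the converse we may assume $n=|I|$. Otherwise fill the vacant pixels with dummy templates on which $f$ does not depend, and at the end average each $\log V_C$ over the permutations of the dummies. The average depends only on $x_C$ and the positions of the original templates in $C$.

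Write $\sigma=i_A^{-1}:I\to A$ and $U_{uv}=\overline N(u)\cup\overline N(v)$.

*Step 1: unique expansions on small sets.*

A *pattern* is an injection $m:T\to A$ with $T\subset I$. Let $H_T$ be the space of functions on the patterns with domain $T$ whose sum over the value at any one pixel is zero when the other values are fixed. Put $\mathcal H_U=\bigoplus_{T\subset U}H_T$, viewed as a space of functions on all patterns, and define

$$\pi\xi(\sigma)=\sum_{T\subset I}\xi(\sigma|_T).$$

We claim that for $|U|\le4d$, the map $\pi$ is a bijection from $\mathcal H_U$ onto the functions of $\sigma|_U$. This is a form of Hoeffding's decomposition for sampling without replacement (cf. BLOZNELIS and GÖTZE 2001).

The orthogonal complement of $H_T$ is spanned by the functions that ignore one pixel of $T$. So $\pi$ is onto, by induction on $|U|$.

For injectivity we count dimensions. The space $H_T$ is the top reduced real homology of the chessboard complex on $T\times A$, whose simplices are the patterns with domain in $T$. BJÖRNER, LOVÁSZ, VREĆICA and ŽIVALJEVIĆ (1994) prove that the $l\times n$ chessboard complex is $(\nu-2)$-connected, where $\nu=\min(l,n,\lfloor(l+n+1)/3\rfloor)$. Here $n\ge2|T|$, so $\nu=|T|$ and all lower reduced homology vanishes. Let $c_T$ be the number of patterns with domain $T$. The Euler characteristic gives

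$$\dim H_T=\sum_{T'\subset T}(-1)^{|T-T'|}c_{T'}.$$

Summing over $T\subset U$ gives $\dim\mathcal H_U=c_U$, which proves the claim.

A permutation $\tau$ of $I$ acts by $(\tau\xi)(m)=\xi(m\circ\tau)$ and $(\tau g)(\sigma)=g(\sigma\circ\tau)$. The map $\pi$ commutes with this action, and $\tau\mathcal H_U=\mathcal H_{\tau U}$.

Expand $f=\sum_{K\subset I}f_K(x_K;\sigma)$ by Möbius inversion in the intensities alone. By (M1), $f_K=0$ unless $K$ is a clique. Fix $K$ and $x_K$, and write $g=f_K(x_K;\cdot)$. By (M1), $g$ is a function of $\sigma|_{\overline N(j)}$ for each $j\in K$. By the second hypothesis and the claim,

$$(uv)g-g=\pi\eta_{uv}\qquad\text{for a unique }\eta_{uv}\in\mathcal H_{U_{uv}}.$$

It suffices to write $g$ as a constant plus $\pi\xi$, where $\xi(m)=0$ unless $K\cup\operatorname{dom}m$ is a clique.

*Step 2: the case $K\neq\emptyset$.*

Take $j\in K$ and write $g=\pi\xi$ with $\xi\in\mathcal H_{\overline N(j)}$. By uniqueness on unions of two neighborhoods, $\xi$ is the same for every $j\in K$. So if $\xi(m)\neq0$, then $\operatorname{dom}m\subset\overline N(j)$ for every $j\in K$.

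Suppose $\operatorname{dom}m$ contains $u\perp w$. Choose $v\notin\overline N(j)\cup\overline N(w)$. Uniqueness on $\overline N(j)\cup U_{uv}$ gives $(uv)\xi-\xi=\eta_{uv}$. This vanishes at $m$, because $w\notin U_{uv}$. Thus $\xi(m)=\xi(m\circ(uv))$, which is zero because the domain of $m\circ(uv)$ contains $v\notin\overline N(j)$. So $\xi$ has the required support.

*Step 3: a global expansion for $K=\emptyset$.*

Define affine maps of $\mathcal H_I$ by $\rho_{uv}\xi=(uv)\xi-\eta_{uv}$. They satisfy

$$\pi(\rho_{uv}\xi)-g=(uv)(\pi\xi-g).\tag{5}$$

Take a product of transpositions that equals the identity and involves at most four pixels. Let $U$ be the union of the sets $\overline N(j)$ over these pixels. The corresponding product of the maps $\rho_{uv}$ is translation by some $\zeta\in\mathcal H_U$. By (5), $\pi\zeta=0$, so $\zeta=0$ by Step 1.

Such relations present the symmetric group, since they include the Coxeter relations and $(uv)(vw)(uv)=(uw)$. So the maps $\rho_{uv}$ define an affine action of this finite group. The average $\xi$ of the orbit of $0$ is a fixed point.

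By (5), $\pi\xi-g$ is invariant under all transpositions, hence constant. Like every $\eta_{uv}$, the function $\xi$ vanishes on patterns with more than $2d$ pixels. Finally, $(uv)\xi-\xi=\eta_{uv}$ gives

$$\xi(m\circ(uv))=\xi(m)\qquad\text{if }u,v\in F(p)\text{ for some }p\in\operatorname{dom}m.\tag{6}$$

*Step 4: removing the non-cliques.*

Fix $B\subset A$ with $2\le|B|\le2d$, and regard the patterns with image $B$ as placements of $B$. We show that $\xi$ takes a single value on the placements whose domain is not a clique.

For $a\in B$, consider the placements with $a$ at $p$ and the rest of $B$ in $F(p)$. By (6), $\xi$ takes a single value $\lambda(a,p)$ on them. Any two sets $F(p),F(q)$ share at least $6d$ pixels. So if $a\ne b$ and $p\perp q$, some placement belongs to the classes of both $(a,p)$ and $(b,q)$, and $\lambda(a,p)=\lambda(b,q)$. Choosing $q\in F(p)\cap F(p')$ shows that $\lambda$ does not depend on $p$. It then does not depend on $a$ either.

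Now take any placement with $a$ at $p$ and $b$ in $F(p)$. Suppose a third template is at $z\in\overline N(p)$. Move $b$ to a vacant pixel $q\in F(p)\cap F(z)$, and then move the third template to a vacant pixel of $F(p)\cap F(q)$. The first move stays in $F(p)$ and the second in $F(q)$, so by (6) neither changes $\xi$. Repeating this, we reach the class of $(a,p)$.

For each $B$, subtract the common value from $\xi$ on all placements of $B$. Every $\sigma$ contains exactly one placement of $B$, so $\pi\xi$ changes by a constant. The new $\xi$ vanishes off cliques. Q.E.D.

**Proof of Theorem 4.3:** Assume the second statement. By Lemmas 1 and 2, a density of the form (2) is $M$-Markov. Conversely, an $M$-Markov $f$ is local by Lemma 2. If $S=I$, extend it by Lemma 4 until every template admits nil. It is then Gibbs by Lemma 1(3).

Assume the first statement. Without springs it gives (b) and (c), by Lemma 1(1) and Theorem 3.1. Suppose $F(w)\cap F(v)=\emptyset$, so that $S=I$. Take templates $a,b,c$ with a single spring, joining $b$ and $c$, and put

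$$f=\mathbf 1[i_a\in F(w)]\,\mathbf 1[i_b=w]\,\mathbf 1[i_c=v].$$

The first factor is constant on $F(w)$ and on $F(v)$, so $f$ is local. Choose $u\in F(w)$ and $u'\in F(v)$. By (c), there are $w'\in F(u)-\{w\}$ and $v'\in F(u')-\{v\}$. The mixed difference over $\{u,u'\}\times\{w,w'\}\times\{v,v'\}$ equals $1$. By Lemma 1(2), $f$ is not Gibbs, a contradiction. Q.E.D.
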